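\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
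\DeclareMathOperator{\dist}{dist}

\title{An Optimal Decentralized Proximal Point Method\\ for Non-convex Non-concave Saddle Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study constrained saddle point problems over a network in which each node holds a $\rho$-weakly convex-weakly concave function and can evaluate its resolvent. Gradients are not assumed to be Lipschitz. Liu et al.\ (2019) showed that if all local functions share a Minty solution, then residual $\eps$ and consensus error $\delta$ are reached in $\cO(\rho^2D^2/\eps^2+\chi D^2/\delta^2)$ rounds, where $D$ is the diameter of the feasible set and $1/\chi$ is the spectral gap of the network. Under the same assumptions, we reduce the second term to $\sqrt\chi\rho D^2/(\eps\delta)$. We then remove the shared solution. If only the \emph{average} function satisfies the Minty condition, or a weak form of it, our method finds a nearly $\eps$-stationary point of the global problem in $\cO(\sqrt\chi(1+\zeta/\eps)\rho^2D^2/\eps^2)$ expected rounds, where $\zeta$ measures the heterogeneity of the nodes. For this goal the earlier bound is of order $\eps^{-4}$ and needs the shared solution. We also prove lower bounds for arbitrary randomized algorithms which show that both of our rates are optimal up to absolute constants.
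\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the saddle point problem
\begin{equation}\label{eq:main}
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x,y):=\frac1N\sum_{n=1}^N f_n(x,y),
\end{equation}
where $\mathcal X$ and $\mathcal Y$ are convex and compact, and $f_n$ is known only to node $n$ of a connected network. Such problems arise when adversarial or robust models are trained on data spread over many machines. The functions need not be convex in $x$ or concave in $y$, so the aim is a first-order stationary point. We count \emph{rounds}. In one round of our method, each node solves one local proximal subproblem and sends one vector to its neighbors.

Liu, Mokhtari, Ozdaglar, Pattathil, Shen and Zheng \cite{DPPSP} introduced the decentralized proximal point method DPPSP for this problem. Their main theorem gives the rate $\cO(1/\sqrt T)$ for the averaged residual and for the consensus error, with no Lipschitz constant. It has two limitations. First, one point must solve the Minty variational inequality (MVI) of \emph{every} $f_n$. We call this the local MVI. That point is then stationary for each $f_n$ separately, which rules out most heterogeneous problems, even convex-concave ones. Second, the residual adds up gradients taken at different points. Without smoothness, it says little about $f$ until the consensus error is of order $\eps^2$, and at that accuracy the bound of \cite{DPPSP} is of order $\eps^{-4}$.

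We address both limitations and determine the optimal number of rounds; see Table~\ref{tab}. Our method multiplies the coupling between the nodes by a large factor $K$ and approximates the resulting proximal step in $\cO(K)$ rounds. When only $f$ satisfies the MVI, it also draws the factor at random, in a way that cancels the bias caused by disagreement between nodes.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Condition & Goal & Bound from \cite{DPPSP} & This paper\\
\midrule
local MVI & $(\eps,\delta)$-solution, $\delta\le\eps/\rho$ & $\chi D^2/\delta^2$ & $\Theta(\sqrt\chi\,\rho D^2/(\eps\delta))$\\
local MVI & near $\eps$-stationarity & $\chi\zeta^2\rho^2D^2/\eps^4$ at best & $\Theta(\sqrt\chi\,\zeta\rho^2D^2/\eps^3)$\\
MVI for $f$ & near $\eps$-stationarity & none & $\Theta(\sqrt\chi\,\zeta\rho^2D^2/\eps^3)$\\
MVI for $f$ & $(\eps,\eps/\rho)$-solution & none & $\Theta(\sqrt\chi\,\zeta\rho^2D^2/\eps^3)$\\
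\bottomrule
\end{tabular}
\caption{Number of rounds. The goals are defined in Section~\ref{sec:prob}, and Theorem~\ref{thm:lower} gives the parameter ranges of the lower bounds. The lower bound in the last row is for general weakly monotone operators.}\label{tab}
\end{table}

Section~\ref{sec:prelim} collects the assumptions and the known facts we use. Section~\ref{sec:prob} describes the network and the two notions of solution. The method is derived in Section~\ref{sec:alg}, and its guarantees and the lower bounds are stated in Section~\ref{sec:theory}. Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\subsection{Related Work}

\textbf{Saddle-point problem.} The inexact proximal point method for weakly convex-weakly concave problems under the MVI was analyzed in \cite{LRLY}, whose notion of near-stationarity we use. The weak MVI is due to \cite{DDJ}. Our method is assembled from known tools: the primal-dual step of \cite{CP}, Halpern acceleration of proximal steps \cite{Lieder,Kim}, the hybrid extragradient correction of \cite{SS}, and debiasing by a random level \cite{McLeish,RG}. Multilevel estimates of proximal points were used in \cite{Asi} for convex minimization and in \cite{AKW} under the weak MVI, and the outer loop of our randomized variant follows \cite{AKW}. In those works the bias comes from stochastic gradients. Here the oracles are exact, the bias comes from the network, and the levels index the strength of the coupling.

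\textbf{Decentralized optimization.} Lower bounds that split a chain of coordinates between distant nodes go back to \cite{AS,Scaman17,Scaman18}. Hiding a chain from randomized proximal queries by a random rotation and flat regions is an idea of \cite{WS}, and non-convex chains for stationarity come from \cite{CDHS}. Our hard instances combine these ideas. The additional work is to make them satisfy the MVI and to exclude solutions formed from different local points.

\textbf{Decentralized saddle-point problem.} For monotone problems, see \cite{MT} and the accelerated methods of \cite{NNT}. Under the MVI, the methods of \cite{LiuGAN,BSG,BDK} require $L$-Lipschitz gradients. In particular, with exact gradients \cite{BSG} obtains $\tilde\cO(\sqrt\chi L^2D^2/\eps^2)$ rounds when only $f$ satisfies the MVI. This can be smaller than our bound when $L$ is moderate, but it gives no guarantee in the setting of \cite{DPPSP}, where $L$ may be infinite. Resolvent splitting for non-monotone linkage problems is studied in \cite{ELP}, under Minty-type conditions on the lifted operator rather than on the average. We know of no earlier rate for decentralized resolvent methods that needs neither a Lipschitz constant nor a Minty condition beyond that on $f$, and of no earlier matching lower bound for the setting of \cite{DPPSP}.

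\medskip\noindent\textbf{Notation.} Boldface $\bz=(z_1,\dots,z_N)$ denotes a stack of vectors in $\R^d$, and $\bar z$ is their mean. Stacks carry the \emph{normalized} inner product $\ip{\bz}{\bz'}=\frac1N\sum_n\ip{z_n}{z_n'}$, and pairs of stacks carry the product norm. We identify $w\in\R^d$ with the stack $(w,\dots,w)$, which has the same norm, and write $\Pi\bz=\bz-\bar z$. The normal cone of a set $\cZ$ is $\mathcal N_\cZ$.

\section{Preliminaries}\label{sec:prelim}

Write $z=(x,y)$, $\cZ=\mathcal X\times\mathcal Y\subset\R^d$, and $\cB_n=(\nabla_xf_n,-\nabla_yf_n)$.

\begin{definition}
An operator $F$ is $\mu$-strongly monotone if $\ip{g-g'}{z-z'}\ge\mu\|z-z'\|^2$ whenever $g\in F(z)$ and $g'\in F(z')$. It is monotone if this holds with $\mu=0$, and $\rho$-weakly monotone if it holds with $\mu=-\rho$.
\end{definition}

\begin{assumption}\label{as:basic}
The set $\cZ$ is convex and compact with diameter $D$. Each $\cB_n:\cZ\to\R^d$ is continuous and $\rho$-weakly monotone, where $\rho>0$.
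\end{assumption}

The condition on $\cB_n$ holds if $f_n$ is continuously differentiable and $\rho$-weakly convex-weakly concave, that is, if $f_n+\frac\rho2\|x\|^2-\frac\rho2\|y\|^2$ is convex-concave. This is the setting of \cite{DPPSP}, whose analysis also uses weak monotonicity at each node. Put
\[
\bar\cB=\frac1N\sum_n\cB_n,\qquad \cA_n=\cB_n+\mathcal N_\cZ,\qquad \bar\cA=\bar\cB+\mathcal N_\cZ,\qquad \lambda=2\rho .
\]
We denote by $\zeta$ any bound on the heterogeneity, in the sense that
\begin{equation}\label{eq:zeta}
\frac1N\sum_n\|\cB_n(z)-\bar\cB(z)\|^2\le\zeta^2\qquad\text{for all }z\in\cZ .
\end{equation}
A finite $\zeta$ exists by compactness, so \eqref{eq:zeta} is not a further restriction.

We use two published facts. First, a continuous strongly monotone map on a nonempty closed convex set, plus the normal cone of that set, has exactly one zero \cite[Theorem 2.3.3]{FP}. Hence $(I+\alpha\cA_n)^{-1}$ and $(I+\alpha\bar\cA)^{-1}$ are single-valued on $\R^d$ for $0<\alpha<1/\rho$. The second fact is the rate of the Halpern iteration.

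\begin{lemma}[Lieder \cite{Lieder}]\label{lem:halpern}
Let $F$ be a nonexpansive map on a Hilbert space with a fixed point $v^*$, and let $v_{i+1}=\frac1{i+2}v_0+\frac{i+1}{i+2}F(v_i)$. Then $\|v_i-F(v_i)\|\le2\|v_0-v^*\|/(i+1)$ for all $i\ge1$.
\end{lemma}

\section{Problem Formulation}\label{sec:prob}

The $N\ge2$ nodes communicate through a symmetric mixing matrix $\bW=(w_{nm})$ supported on the edges and the diagonal, with $0\preceq\bW\preceq\bI$ and $\mathrm{null}(\bI-\bW)=\mathrm{span}\{\mathbf 1\}$. Let $1/\chi$ be the smallest positive eigenvalue of $\bI-\bW$, and let $\bU=(\bI-\bW)^{1/2}\otimes\bI_d$. The range of $\bU$ consists of the stacks with mean zero, and
\begin{equation}\label{eq:U}
\chi^{-1/2}\|\Pi\bz\|\le\|\bU\bz\|\le\|\Pi\bz\| .
\end{equation}
Let $\cA(\bz)=\cA_1(z_1)\times\dots\times\cA_N(z_N)$.

\begin{definition}
A stack $\bz\in\cZ^N$ is
\begin{enumerate}
\item[(a)] an $(\eps,\delta)$-solution if $\|\Pi\bz\|\le\delta$ and $\|\bar g\|\le\eps$ for some $\bg\in\cA(\bz)$;
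\item[(b)] nearly $\eps$-stationary if
$\Gamma(\bz):=\inf_{w\in\cZ}\max\{\dist(0,\bar\cA(w)),\ \rho\|\bz-w\|\}\le\eps$.
\end{enumerate}
\end{definition}

Notion (a) is the one used in \cite{DPPSP}. In our normalization, Theorem~2 of that paper bounds the expected residual by $2\rho D/\sqrt T$ and the expected value of $\|\bU\bz\|$ by $D/\sqrt T$. This amounts to
\begin{equation}\label{eq:old}
T=\cO\Big(\frac{\rho^2D^2}{\eps^2}+\frac{\chi D^2}{\delta^2}\Big)
\end{equation}
rounds. Notion (b) asks that the nodes be close to a single point that is $\eps$-stationary for $f$ itself.

A nonsmooth example shows how the two notions differ. Let $\theta=3\eps/\zeta\le1$, and let two nodes minimize $\zeta|x_2|$ and $\zeta|x_2-\theta x_1|$ in the plane. The points $(3\eps/\rho,0)$ and $(3\eps/\rho,9\eps^2/(\rho\zeta))$ minimize the respective functions, so the residual is zero. But the average function is convex, vanishes at the origin, and is at least $\zeta\theta\|x\|/\sqrt8$. All its subgradients away from the origin therefore have norm at least $3\eps/\sqrt8>\eps$. So (a) can certify (b) only if $\delta=\cO(\eps^2/(\rho\zeta))$, and then \eqref{eq:old} is at least of order $\chi\zeta^2\rho^2D^2/\eps^4$.

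\section{Algorithm}\label{sec:alg}

For an integer $K\ge1$ and $\bv=(\bz,\bq)$, define
\[
\cT_K(\bv)=\big(\lambda^{-1}\cA(\bz)+K\bU\bq,\ -K\bU\bz\big).
\]
The operator $\cT_1$ is the one on which DPPSP is built. The coupling is skew-symmetric, so $\cT_K$ is $\frac12$-weakly monotone for every $K$, while a given bound on its value yields a consensus error $K$ times smaller. A proximal step for $\cT_K$ from $(\bc,0)$, where we call $\bc$ the \emph{center}, is the zero $\bv_K^*$ of
\[
\cG(\bv)=\cT_K(\bv)+\bv-(\bc,0).
\]
This zero cannot be computed locally. We approximate it using the map
\[
\Phi=(\bM+\cG)^{-1}\bM,\qquad \bM=K\begin{bmatrix}2\bI&-\bU\\-\bU&2\bI\end{bmatrix}.
\]
Written out, the relation $\bM(\bv-\bv^+)\in\cG(\bv^+)$ that defines $\bv^+=\Phi(\bv)$ is
\begin{align}
\bg:=\lambda\big(\bc+2K\bz-K\bU\bq-(2K+1)\bz^+\big)&\in\cA(\bz^+),\label{eq:g}\\
(2K+1)\bq^+&=2K\bq+K\bU(2\bz^+-\bz).\nonumber
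\end{align}
The nodes store $\bp=\bU\bq$ in place of $\bq$. With $\alpha=1/(\lambda(2K+1))$, node $n$ computes
\begin{equation}\label{eq:local}
\begin{aligned}
z_n^+&=(I+\alpha\cA_n)^{-1}\Big(\frac{c_n+2Kz_n-Kp_n}{2K+1}\Big),\\
p_n^+&=\frac{K}{2K+1}\Big(2p_n+2z_n^+-z_n-\sum_m w_{nm}(2z_m^+-z_m)\Big).
\end{aligned}
\end{equation}
Thus one evaluation of $\Phi$ takes one round, and it also gives $g_n$ to node $n$.

An \emph{epoch} started at $\bv_0$ consists of the $60K$ rounds
\begin{equation}\label{eq:epoch}
\bv_{i+1}=\frac{\bv_0}{i+2}+\frac{i+1}{i+2}\big(2\Phi(\bv_i)-\bv_i\big)\quad(0\le i\le60K-2),\qquad \hat\bv=\Phi(\bv_{60K-1}).
\end{equation}
It returns $\hat\bv=(\hat\bz,\hat\bq)$ and the vector $\bg\in\cA(\hat\bz)$ from the last use of \eqref{eq:g}. The combinations in \eqref{eq:epoch} are linear, so they can be carried out on $(\bz,\bp)$.

We give two rules for moving the center. Option I is an extragradient step and is meant for the local MVI. Option II is meant for the case where only $f$ satisfies the MVI. That inequality is useful at the global proximal point
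\[
J(\bc)=(I+\lambda^{-1}\bar\cA)^{-1}(\bar c),
\]
but says nothing about unequal local points. A systematic error $e$ in $J(\bc)$ enters the analysis as $D\|e\|$, whereas an error with mean zero enters as $\|e\|^2$. We therefore estimate $J(\bc)$ without bias. For $j\ge0$, run $j+1$ epochs with parameter $2^jK$ and center $\bc$, starting the first at $(\bc,0)$ and each later one at the previous output. Call the final $\bz$-component $\bz^{[j]}$. Draw a level $\ell$ with $\Pr(\ell=j)=2\cdot3^{-j}$ for $j\ge1$, and set
\begin{equation}\label{eq:est}
\hat{\mathbf J}(\bc)=\bz^{[0]}+\tfrac12\,3^{\ell}\big(\bz^{[\ell]}-\bz^{[\ell-1]}\big).
\end{equation}
The levels do not depend on the data, so the nodes can draw them from a common seed. Algorithm~\ref{alg} states the whole method.

\begin{algorithm}[h]
\caption{The method at node $n$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE common starting point $c_n^0=z^{\rm init}\in\cZ$, integers $K,S\ge1$, weights $w_{nm}$
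\FOR{$s=0,\dots,S-1$}
\STATE Run one epoch with parameter $K$ and center $\bc^s$ from $(\bc^s,0)$, obtaining $z_n^s,p_n^s,g_n^s$.
\STATE \textbf{Option I:} $c_n^{s+1}=c_n^s-g_n^s/\lambda-Kp_n^s$.
\STATE \textbf{Option II:} $c_n^{s+1}=\frac12\big(c_n^s+\hat J_n(\bc^s)\big)$, using a fresh level in \eqref{eq:est}.
\ENDFOR
\STATE Output $(z_n,g_n)=(z_n^s,g_n^s)$ for a common uniformly random $s\in\{0,\dots,S-1\}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

We begin with two properties of the subproblem. One epoch solves it to constant relative accuracy, and its solution approaches the global proximal point at rate $1/K$.

\begin{lemma}\label{lem:sub}
Under Assumption~\ref{as:basic}, for every $K\ge1$ and every center $\bc$, the operator $\cG$ has a unique zero $\bv_K^*$, and the following hold.
\begin{enumerate}
\item[(i)] For an epoch started at any $\bv_0$, there is $\br\in\cG(\hat\bv)$ with
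$\|\hat\bv-\bv_K^*\|\le2\|\br\|\le\frac1{10}\|\bv_0-\bv_K^*\|$.
\item[(ii)] Let $\bv_0=(\bc,0)$ and $\bt=(\bg/\lambda+K\bU\hat\bq,-K\bU\hat\bz)$. Then $\bt=\br+\bv_0-\hat\bv$ and
\[
\tfrac{17}{20}\|\bv_0-\bv_K^*\|\le\|\bt\|\le\tfrac{23}{20}\|\bv_0-\bv_K^*\|,\qquad
\|\bar g\|\le\lambda\|\bt\|,\qquad \|\Pi\hat\bz\|\le\tfrac{\sqrt\chi}{K}\|\bt\| .
\]
\item[(iii)] $\|\bv_K^*-(J(\bc),0)\|\le\frac{\sqrt\chi}{K}\big(\|\Pi\bc\|+\zeta/\lambda\big)$.
\end{enumerate}
\end{lemma}

No Minty condition is needed here. Since $\Pi\bc^0=0$ and $\|\bc^0-J(\bc^0)\|\le D$, parts (ii) and (iii) show that a single epoch of $T=60K$ rounds gives
\[
\|\bar g\|=\cO\Big(\rho D+\frac{\sqrt\chi\zeta}{T}\Big),\qquad
\|\Pi\bz\|=\cO\Big(\frac{\sqrt\chi D}{T}+\frac{\chi\zeta}{\rho T^2}\Big).
\]
In the same situation, the bounds of \cite[Theorem 1]{DPPSP} for a fixed stepsize decay as $1/\sqrt T$, to a residual of order at least $\rho D$ and a nonzero consensus error. For exact convergence we first use the hypothesis of \cite[Theorem 2]{DPPSP}.

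\begin{assumption}[Local MVI]\label{as:local}
Some $z^*\in\cZ$ satisfies $\ip{\cB_n(z)}{z-z^*}\ge0$ for all $n$ and all $z\in\cZ$.
\end{assumption}

\begin{theorem}\label{thm:local}
Under Assumptions~\ref{as:basic} and~\ref{as:local}, Algorithm~\ref{alg} with Option I uses $60KS$ rounds, and its output satisfies $\bg\in\cA(\bz)$ and
\[
\E\|\bar g\|^2\le\frac{8\rho^2D^2}{S},\qquad \E\|\Pi\bz\|^2\le\frac{2\chi D^2}{K^2S}.
\]
For $0<\eps\le\rho D$ and $\delta>0$, the choice $S=\lceil8\rho^2D^2/\eps^2\rceil$, $K=\lceil\sqrt\chi\,\eps/(2\rho\delta)\rceil$ gives $\E\|\bar g\|^2\le\eps^2$ and $\E\|\Pi\bz\|^2\le\delta^2$, and the number of rounds is
\begin{equation}\label{eq:new}
\cO\Big(\frac{\rho^2D^2}{\eps^2}+\frac{\sqrt\chi\,\rho D^2}{\eps\delta}\Big).
\end{equation}
\end{theorem}

The second term of \eqref{eq:new} is the geometric mean of the two terms of \eqref{eq:old}, so the new bound is never worse in order. For a fixed residual, the consensus error now decays as $1/T$ instead of $1/\sqrt T$, and $\chi$ is replaced by $\sqrt\chi$. Next we weaken Assumption~\ref{as:local} to a condition on the average alone.

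\begin{assumption}[Global weak MVI]\label{as:global}
Some $z^*\in\cZ$ satisfies $\ip{g}{z-z^*}\ge-\|g\|^2/(4\rho)$ for all $z\in\cZ$ and $g\in\bar\cA(z)$.
\end{assumption}

This holds whenever $f$ satisfies the MVI, that is, $\ip{\bar\cB(z)}{z-z^*}\ge0$ on $\cZ$. In particular it holds under Assumption~\ref{as:local}, and for every convex-concave $f$.

\begin{theorem}\label{thm:global}
Let Assumptions~\ref{as:basic} and~\ref{as:global} hold and let $0<\eps\le\rho D$. Run Algorithm~\ref{alg} with Option II, $S=\lceil512\rho^2D^2/\eps^2\rceil$ and $K=\lceil33\sqrt\chi(1+\zeta/\eps)\rceil$. Its output satisfies $\bg\in\cA(\bz)$ and
\[
\E\,\Gamma(\bz)^2\le\eps^2,\qquad \E\|\bar g\|^2\le\eps^2,\qquad \E\|\Pi\bz\|^2\le\Big(\frac{\eps^2}{\rho(\eps+\zeta)}\Big)^2 .
\]
The expected number of rounds is
\[
\cO\Big(\sqrt\chi\,\frac{\rho^2D^2}{\eps^2}\Big(1+\frac\zeta\eps\Big)\Big).
\]
Under Assumption~\ref{as:local}, the same conclusions hold for Option I.
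\end{theorem}

Theorem~\ref{thm:global} lowers the cost of near-stationarity from $\chi\eps^{-4}$ to $\sqrt\chi\,\eps^{-3}$, with no logarithmic factor, and under a weaker assumption.

To show that these rates are optimal, we consider a much larger class of algorithms. The nodes know $\cZ$, $\bW$ and all parameters, and they share a random seed. In each round, node $n$ makes up to $Q$ adaptive queries and then sends arbitrary messages to its neighbors. A query returns either $(I+\alpha\cA_n)^{-1}(u)$, for any $u\in\R^d$ and $0<\alpha<1/\rho$, or $\cB_n(z)$ for any $z\in\cZ$, together with $f_n(z)$ when $\cB_n$ comes from a function. After the last round each node outputs a point of $\cZ$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\kappa>0$ with the following property. Let the network be a path whose number of nodes $N$ is a multiple of $3$, with $\bW=\bI-\mathbf L/4$ for the graph Laplacian $\mathbf L$, so that $2N/\pi\le\sqrt\chi\le N$. Let $Q\ge1$, $0<\eps\le\kappa\rho D$ and $0<\delta\le\min\{\eps/\rho,\,D/(8\sqrt N)\}$. Let $\cZ$ be a Euclidean ball of diameter $D$ in sufficiently high dimension. In each case below, every algorithm with $T$ rounds reaches the goal with probability at most $1/10$ on some instance that satisfies Assumption~\ref{as:basic} and the listed conditions.
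\begin{enumerate}
\item[(a)] The goal is near $\eps$-stationarity, $\eps\le\kappa\zeta$, and $T\le\kappa\sqrt\chi\,\zeta\rho^2D^2/\eps^3$. The instance satisfies \eqref{eq:zeta} and Assumption~\ref{as:local}.
\item[(b)] The goal is an $(\eps,\delta)$-solution and $T\le\kappa\sqrt\chi\,\rho D^2/(\eps\delta)$. The instance satisfies Assumption~\ref{as:local}.
\item[(c)] The goal is an $(\eps,\delta)$-solution, $\eps/\kappa\le\zeta\le\rho D$, and $T\le\kappa\sqrt\chi\,\zeta\rho^2D^2/\eps^3$. The instance satisfies \eqref{eq:zeta}, and $\bar\cB$ satisfies the MVI.
\end{enumerate}
In (a) and (b) the instance has the form \eqref{eq:main}, with $\mathcal Y$ a single point. In (c) the $\cB_n$ are general weakly monotone operators.
\end{theorem}

By Markov's inequality, running Algorithm~\ref{alg} with $\eps/10$ and $\delta/10$ and stopping it after ten times its expected number of rounds succeeds with probability above $1/2$. Hence (b) matches Theorem~\ref{thm:local}, while (a), and (c) with $\delta=\eps/\rho$, match Theorem~\ref{thm:global}. Part (c) also separates the two Minty conditions. For the operators of Assumption~\ref{as:basic}, an $(\eps,\eps/\rho)$-solution costs $\Theta(\eps^{-2})$ rounds under the local MVI and $\Theta(\eps^{-3})$ rounds under the global one. So no algorithm extends the $1/\sqrt T$ rate of \cite{DPPSP} to the global MVI for this class.

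\section{Conclusion}\label{sec:concl}

We determined the worst-case number of rounds for decentralized weakly convex-weakly concave problems with local resolvents. Under a shared Minty solution it is $\Theta(\sqrt\chi\rho D^2/(\eps\delta))$ for residual $\eps$ and small consensus error $\delta$. For near-stationarity it is $\Theta(\sqrt\chi\zeta\rho^2D^2/\eps^3)$, and the Minty condition is then needed only for the average. As in \cite{DPPSP}, we do not count the work inside a local resolvent, and we have not optimized constants. We leave open whether a deterministic method attains Theorem~\ref{thm:global} under Assumption~\ref{as:global}, and whether Theorem~\ref{thm:lower}(c) holds for operators that come from saddle functions.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:sub}}

The coupling in $\cT_K$ is skew-symmetric and $\rho/\lambda=1/2$. Hence, for $\br\in\cG(\bv)$ and $\br'\in\cG(\bv')$,
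\begin{equation}\label{eq:strong}
\ip{\br-\br'}{\bv-\bv'}\ge\tfrac12\|\bz-\bz'\|^2+\|\bq-\bq'\|^2 .
\end{equation}
Moreover, $\cG$ is a continuous map plus the normal cone of $\cZ^N\times\R^{Nd}$. So it has a unique zero $\bv_K^*=(\bz_K^*,\bq_K^*)$.

(i) By \eqref{eq:U}, $K\bI\preceq\bM\preceq3K\bI$. The map $\Phi$ is well defined by \eqref{eq:g}, since $\alpha<1/\rho$, and it fixes $\bv_K^*$. Since $\bM(\bv-\Phi\bv)\in\cG(\Phi\bv)$ and $\cG$ is monotone,
\[
\ip{\bM[(\bv-\Phi\bv)-(\bv'-\Phi\bv')]}{\Phi\bv-\Phi\bv'}\ge0 .
\]
This says that $2\Phi-\bI$ is nonexpansive in the norm $\|\bv\|_\bM=\ip{\bM\bv}{\bv}^{1/2}$. With $i=60K-1$, Lemma~\ref{lem:halpern} gives $\|\bv_i-\hat\bv\|_\bM\le\|\bv_0-\bv_K^*\|_\bM/(60K)$. The vector $\br=\bM(\bv_i-\hat\bv)$ lies in $\cG(\hat\bv)$, and
\[
\|\br\|\le\sqrt{3K}\,\|\bv_i-\hat\bv\|_\bM\le\frac{3K}{60K}\|\bv_0-\bv_K^*\|=\frac1{20}\|\bv_0-\bv_K^*\| .
\]
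Applying \eqref{eq:strong} to $\hat\bv$ and $\bv_K^*$ gives $\|\hat\bv-\bv_K^*\|\le2\|\br\|$.

(ii) The identity $\br=\bt+\hat\bv-(\bc,0)$ restates the two equations in \eqref{eq:g} for the last round. By (i),
\[
\|\bt-(\bv_0-\bv_K^*)\|\le\|\br\|+\|\hat\bv-\bv_K^*\|\le\tfrac3{20}\|\bv_0-\bv_K^*\|,
\]
which gives both bounds on $\|\bt\|$. The first component of $\bt$ has mean $\bar g/\lambda$. The second has norm at least $K\|\Pi\hat\bz\|/\sqrt\chi$ by \eqref{eq:U}.

(iii) Let $J=J(\bc)$. Since $\lambda(\bar c-J)-\bar\cB(J)\in\mathcal N_\cZ(J)$, we have
\[
g_n^\circ:=\lambda(\bar c-J)+\cB_n(J)-\bar\cB(J)\in\cA_n(J).
\]
The stack $\bg^\circ/\lambda+J-\bc$ has entries $(\cB_n(J)-\bar\cB(J))/\lambda-(c_n-\bar c)$. Its mean is zero and its norm is at most $\zeta/\lambda+\|\Pi\bc\|$. By \eqref{eq:U}, it equals $-K\bU\bq^\circ$ for some $\bq^\circ$ with $\|\bq^\circ\|\le\sqrt\chi(\zeta/\lambda+\|\Pi\bc\|)/K$. As $\bU J=0$, this means that $(0,\bq^\circ)\in\cG(J,\bq^\circ)$. Now \eqref{eq:strong} gives
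\[
\tfrac12\|J-\bz_K^*\|^2+\|\bq^\circ-\bq_K^*\|^2\le\ip{\bq^\circ}{\bq^\circ-\bq_K^*}.
\]
Expanding the square, we obtain
\[
\tfrac12\|J-\bz_K^*\|^2+\|\bq_K^*\|^2\le\ip{\bq^\circ}{\bq_K^*}\le\tfrac12\|\bq^\circ\|^2+\tfrac12\|\bq_K^*\|^2 .
\]
Therefore $\|\bv_K^*-(J,0)\|\le\|\bq^\circ\|$. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

Fix an iteration $s$. Let $\bv_0=(\bc^s,0)$ and $\bv^\circ=(z^*,0)$, and let $\hat\bv,\br,\bt$ be as in Lemma~\ref{lem:sub}. Parts (i) and (ii) give $\|\br\|\le\|\bt\|/17$. Since $\bU z^*=0$, the coupling terms cancel in
\[
\ip{\bt}{\hat\bv-\bv^\circ}=\lambda^{-1}\ip{\bg^s}{\bz^s-z^*}\ge0 .
\]
The inequality follows from Assumption~\ref{as:local} and the definition of the normal cone. The new center is the first component of $\bv_0-\bt$, and $\bv_0-\bv^\circ=(\bt-\br)+(\hat\bv-\bv^\circ)$. Hence
\begin{align*}
\|\bc^{s+1}-z^*\|^2&\le\|\bv_0-\bv^\circ-\bt\|^2\\
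&=\|\bc^s-z^*\|^2-\|\bt\|^2+2\ip{\bt}{\br}-2\ip{\bt}{\hat\bv-\bv^\circ}
\le\|\bc^s-z^*\|^2-\tfrac12\|\bt\|^2 .
\end{align*}
Summing over $s$ and using $\|\bc^0-z^*\|\le D$, we find that at the random output index
\begin{equation}\label{eq:t}
\E\|\bt\|^2\le2D^2/S .
\end{equation}
Lemma~\ref{lem:sub}(ii) turns \eqref{eq:t} into the two stated bounds. Substituting $S$ and $K$ gives the rest. \qed

\subsection{Proof of Theorem~\ref{thm:global}}

Put $\eps'=\eps/\lambda$, so that $S\ge128D^2/\eps'^2$. Condition on the center $\bc=\bc^s$, and write $J=J(\bc)$ and $\Delta=\|\bc-J\|$. Note that $\Delta^2=\|\bar c-J\|^2+\|\Pi\bc\|^2$. Let $\beta=(\Delta+\eps')/33$. By Lemma~\ref{lem:sub}(iii) and the choice of $K$,
\begin{equation}\label{eq:beta}
\|\bv^*_{2^jK}-(J,0)\|\le2^{-j}\beta,\qquad \|(\bc,0)-\bv^*_{2^jK}\|\le\Delta+\beta\qquad(j\ge0).
\end{equation}

\emph{The estimator.} By Lemma~\ref{lem:sub}(i), each epoch reduces the distance to $\bv^*_{2^jK}$ by a factor of at least $10$. Hence
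\begin{equation}\label{eq:level}
\|\bz^{[j]}-J\|\le10^{-(j+1)}(\Delta+\beta)+2^{-j}\beta\le2^{-j}\sigma,\qquad \sigma:=\frac{4\Delta+\eps'}{30}.
\end{equation}
In particular $\|\bz^{[j]}-\bz^{[j-1]}\|\le3\cdot2^{-j}\sigma$. The series $\E\hat{\mathbf J}=\bz^{[0]}+\sum_{j\ge1}(\bz^{[j]}-\bz^{[j-1]})$ thus converges absolutely, and its sum is $J$. Also
\[
\E\|\hat{\mathbf J}-J\|^2\le\E\|\hat{\mathbf J}-\bz^{[0]}\|^2\le\sum_{j\ge1}\frac{3^j}2\cdot\frac{9\sigma^2}{4^j}=\frac{27}2\sigma^2\le\frac{\Delta^2}2+\frac{\eps'^2}{32},
\]
where we used $(4\Delta+\eps')^2\le32\Delta^2+2\eps'^2$. Computing $\bz^{[j]}$ takes $60K(j+1)2^j$ rounds. Since $\sum_j(j+1)(2/3)^j<\infty$, one iteration takes $\cO(K)$ rounds in expectation. The total is $\cO(KS)$, as claimed.

\emph{The outer loop.} Assumption~\ref{as:global}, applied to $\lambda(\bar c-J)\in\bar\cA(J)$, gives $\ip{\bar c-J}{J-z^*}\ge-\frac12\|\bar c-J\|^2$. Therefore
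\[
\ip{\bc-J}{\bc-z^*}=\Delta^2+\ip{\bar c-J}{J-z^*}\ge\Delta^2/2 .
\]
Since $\hat{\mathbf J}$ is unbiased, conditionally on $\bc$ we have
\begin{align*}
\E\|\bc^{s+1}-z^*\|^2&=\|\bc-z^*\|^2-\ip{\bc-J}{\bc-z^*}+\tfrac14\Delta^2+\tfrac14\E\|\hat{\mathbf J}-J\|^2\\
&\le\|\bc-z^*\|^2-\frac{\Delta^2}8+\frac{\eps'^2}{128}.
\end{align*}
Taking full expectations and summing over $s$, we obtain at the random output index
\begin{equation}\label{eq:Delta}
\E\Delta^2\le\frac{8D^2}S+\frac{\eps'^2}{16}\le\frac{\eps'^2}8 .
\end{equation}

\emph{The output.} We have $\bz^s=\bz^{[0]}$. Taking $w=J$ in the definition of $\Gamma$ and using \eqref{eq:level} gives $\Gamma(\bz^s)\le\max\{\lambda\Delta,\rho\sigma\}$. Lemma~\ref{lem:sub}(ii) and \eqref{eq:beta} give $\|\bt\|\le\frac{23}{20}(\Delta+\beta)$. So both $\Gamma(\bz^s)/\lambda$ and $\|\bt\|$ are at most $1.2\Delta+0.05\eps'$. By \eqref{eq:Delta}, the root mean square of this quantity is at most $\eps'/2$. This proves the bound on $\Gamma$. The other two bounds follow from Lemma~\ref{lem:sub}(ii) and $\sqrt\chi/K\le\eps/(\eps+\zeta)$.

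\emph{Option I.} Only the proof of \eqref{eq:Delta} used the update rule. Lemma~\ref{lem:sub}(ii) and \eqref{eq:beta} give $\Delta\le\frac{20}{17}\|\bt\|+\beta$, and hence $\Delta\le\frac54\|\bt\|+\eps'/32$. Under Assumption~\ref{as:local}, \eqref{eq:t} gives $\E\|\bt\|^2\le\eps'^2/64$. So $\E\Delta^2\le(6\eps'/32)^2\le\eps'^2/8$ again. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Rescaling the variable and the operators leaves the ratios $\rho D/\eps$, $\zeta/\eps$ and $\rho\delta/\eps$ unchanged. We may therefore assume $\rho=121$ and $\eps=10^{-4}$. Let $\cZ$ be centered at the origin, with radius $R=D/2$. Fix an integer $m\ge1$ with $R\ge28\sqrt m$ and an even integer $k\ge2$. The instance has $m$ blocks of coordinates, and passing through one block will require $k$ trips across the network.

\paragraph{Coordinates.}
Take orthonormal vectors $e_{s,i}\in\R^d$ for $1\le s\le m$ and $0\le i\le k$. For $z\in\R^d$ let $a_s=\ip{e_{s,0}}z$ and $b_s=\ip{e_{s,k}}z$, and set $b_0=2$. Define
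\[
\omega_{s,0}=\frac{a_s}{\sqrt k},\qquad \omega_{s,i}=\ip{e_{s,i}}z\ \ (0<i<k),\qquad \omega_{s,k}=\frac{b_s}{\sqrt k},
\]
and the differences $\xi_{s,i}=\omega_{s,i}-\omega_{s,i-1}$ for $1\le i\le k$. The vectors
\[
h_s=e_{s,0}+e_{s,k}+k^{-1/2}\sum_{0<i<k}e_{s,i}
\]
are orthogonal, with $\|h_s\|^2<3$ and $\xi(h_s)=0$. Put $z^*=4\sum_sh_s$, so that $\|z^*\|\le7\sqrt m\le R/4$.

Let $z^\flat$ be obtained from $z$ by replacing its component in the span of the $e_{s,i}$ by $\sum_sa_sh_s$. By Cauchy--Schwarz, $|\omega_{s,i}-\omega_{s,0}|\le\sqrt k\|\xi_s\|$, where $\xi_s=(\xi_{s,i})_i$. It follows that
\begin{equation}\label{eq:poincare}
\|(a_s-b_s)_{s=1}^m\|\le k\|\xi\|,\qquad \xi(z^\flat)=0,\qquad \|z-z^\flat\|\le\sqrt2\,k\|\xi\| .
\end{equation}

\paragraph{Penalties.}
Let $H(t)$ equal $0$ for $t\le0$, $t^2/2$ on $[0,1]$, and $t-1/2$ for $t\ge1$. Let $\xi^1$ and $\xi^2$ collect the differences with odd and even $i$, respectively. With $\eta=1/(8k)$ and $\theta=\eta/(2\sqrt{mk})$, define
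\[
P_r(z)=\eta H\big(\dist(\xi^r,[-\theta,\theta]^{mk/2})/\eta\big)\quad(r=1,2),\qquad P=P_1+P_2 .
\]
Each $P_r$ is nonnegative, convex and continuously differentiable. It is invariant along every $h_s$ and vanishes when $\xi=0$. It is $\sqrt2$-Lipschitz, because differences of equal parity involve disjoint pairs of coordinates. Finally $P_r\ge\|\xi^r\|-\eta$, so
\begin{equation}\label{eq:P}
P(z)\ge\max\{\|\xi\|-1/(4k),\,0\}.
\end{equation}

\paragraph{Operators.}
Let $V_1$ and $V_2$ be the first and last thirds of the path. Set
\[
\cB_n=C+15k\nabla P_r\quad(n\in V_r),\qquad \cB_n=C\quad(n\notin V_1\cup V_2),
\]
so that $\bar\cB=C+5k\nabla P$. The left side of \eqref{eq:zeta} is at most $\frac1N\sum_n\|\cB_n-C\|^2\le300k^2\le(18k)^2$. We use two choices of the common part $C$.

\emph{Type 1, for (a) and (b).} Let $\psi(b)$ equal $-1$ for $b\le1$, $-1+10(b-1)^2$ on $[1,\frac32]$, $4-10(2-b)^2$ on $[\frac32,2]$, and $4$ for $b\ge2$. Take $C=\nabla\varphi$, where
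\[
\varphi(z)=\sum_{s=1}^m\big[H(\psi(b_{s-1})-a_s)-\psi(b_{s-1})\big].
\]
Then $\cB_n=\nabla f_n$, with $f_n=\varphi+15kP_r$ or $f_n=\varphi$. The summands of $\varphi$ involve disjoint variables. Since $0\le\psi'\le10$, $|\psi''|\le20$ and $0\le H',H''\le1$, the map $C$ is Lipschitz with constant $(10^2+1)+20=121$. The derivative of summand $s$ in $a_s$ is $-H'\le0$, and it vanishes if $a_s\ge4$. Its derivative in $b_{s-1}$ is $\psi'(H'-1)\le0$, and it vanishes if $b_{s-1}\ge2$. Hence $\ip{C(z)}{z-z^*}\ge0$. By convexity, $\ip{\nabla P_r(z)}{z-z^*}\ge P_r(z)\ge0$. So Assumption~\ref{as:local} holds.

\emph{Type 2, for (c).} Let $\tilde\gamma_s=\max\{0,\min\{1,\,b_{s-1}-1,\,3-b_s\}\}$, and let $\gamma$ be the projection of $\tilde\gamma$ onto the unit ball of $\R^m$. Take $C=-\sum_s\gamma_se_{s,0}$, which is $\sqrt2$-Lipschitz. If $\gamma_s>0$, then $b_s<3$, so $a_s-4\le a_s-b_s-1$. Using $\sum_s\gamma_s\ge\|\gamma\|$, \eqref{eq:poincare} and \eqref{eq:P}, we get
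\[
-\ip{C(z)}{z-z^*}=\sum_s\gamma_s(a_s-4)\le\|\gamma\|(k\|\xi\|-1)\le kP(z).
\]
Hence $\ip{\bar\cB(z)}{z-z^*}\ge4kP(z)\ge0$, and $\bar\cB$ satisfies the MVI.

For both types, Assumption~\ref{as:basic} holds with $\rho=121$, the vector $C(z)$ is a combination of the $e_{s,0}$ and $e_{s,k}$ with nonpositive coefficients, and
\begin{equation}\label{eq:C}
\ip{C(z)}{z-z^*}\ge-kP(z).
\end{equation}
The next lemma shows that the problem cannot be solved while $b_m$ is small.

\begin{lemma}\label{lem:large}
Let $\bz\in\cZ^N$, $\bg\in\cA(\bz)$ and $\mu=\|\Pi\bz\|$. Suppose that $b_m(\bar z)\le2$ and $\max_n\|z_n-\bar z\|\le R/4$. Suppose also that $\mu\le10^{-4}/k$ for type 1, or that $\mu\le10^{-4}\min\{1,R/k\}$ for type 2. Then $\|\bar g\|>1/10$.
\end{lemma}

\begin{proof}
Assume that $\|\bar g\|\le1/10$. Write $g_n=\cB_n(z_n)+\nu_nz_n$, where $\nu_n\ge0$ and $\nu_n=0$ unless $\|z_n\|=R$. Put
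\[
u=\frac1N\sum_n\nu_nz_n,\qquad v=\frac3N\sum_{r=1}^2\sum_{n\in V_r}\nabla P_r(z_n),\qquad F=C(\bar z)+5kv .
\]
As $C$ is $121$-Lipschitz, $\|F+u\|\le\|\bar g\|+121\mu\le0.113$.

Let $z'$ be any point with $\xi(z')=0$. Convexity and the Lipschitz property of $P_r$ give $\ip{\nabla P_r(z_n)}{\bar z-z'}\ge P_r(\bar z)-2\sqrt2\|z_n-\bar z\|$. Summing over $n$,
\begin{equation}\label{eq:v}
\ip{v}{\bar z-z'}\ge P(\bar z)-9\mu .
\end{equation}

We first bound the normal term $u$. If $\|z_n\|=R$, then $\ip{z_n}{\bar z-z^*}\ge R^2-R^2/4-R^2/4$. Hence $\ip u{\bar z-z^*}\ge R\|u\|/2$. By \eqref{eq:C} and \eqref{eq:v} with $z'=z^*$, we have $\ip F{\bar z-z^*}\ge-45k\mu$. Add these two inequalities. Since $\|\bar z-z^*\|\le5R/4$, and $k\mu/R\le10^{-4}$ for both types,
\[
\|u\|\le\tfrac52\|F+u\|+90k\mu/R\le0.3 .
\]
Thus $\|F\|\le1/2$. Now $v$ is orthogonal to every $h_s$, and the coefficients of $C(\bar z)$ have one sign. Therefore
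\[
\|C(\bar z)\|^2\le\sum_s\ip{C(\bar z)}{h_s}^2=\sum_s\ip F{h_s}^2\le3\|F\|^2<1 .
\]

From here on all coordinates are those of $\bar z$. Let $s\ge1$ be the first index with $b_s\le2$, so that $b_{s-1}\ge2$. For type 2 this gives $\tilde\gamma_s=1$ and $\|C(\bar z)\|=1$, a contradiction. For type 1 it gives $H'(4-a_s)\le\|C(\bar z)\|<1$, so $a_s>3$. Then $\|\xi\|>1/k$ by \eqref{eq:poincare}. Apply \eqref{eq:v} with $z'=\bar z^\flat$, together with \eqref{eq:poincare} and \eqref{eq:P}:
\[
\sqrt2\,k\|\xi\|\,\|v\|\ge\|\xi\|-\frac1{4k}-9\mu\ge\frac{\|\xi\|}2 .
\]
So $5k\|v\|\ge5/\sqrt8>3/2$. This contradicts $5k\|v\|\le\|F\|+\|C(\bar z)\|<3/2$.
\end{proof}

It remains to show that $b_m$ stays small for a long time.

\begin{lemma}\label{lem:slow}
Let $T\le(mk-1)N/3$, and let $(e_{s,i})$ be a uniformly random orthonormal family in $\R^d$, where $d$ is large enough in terms of $N,Q,m,k,R$. For every algorithm with $T$ rounds, with probability at least $9/10$ all outputs satisfy $|b_m(z_n)|<1$.
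\end{lemma}

\begin{proof}
Give the difference $\xi_{s,i}$ the number $j=(s-1)k+i$. Its \emph{owners} are $O_j=V_1$ for odd $j$ and $O_j=V_2$ for even $j$. As $k$ is even, these are the nodes whose penalty involves it. Order the vectors $e_{s,i}$ lexicographically. At level $j$, call the vectors up to and including $e_{s,i-1}$ \emph{visible} and the others \emph{hidden}. Let $E_j$ be the orthogonal projection onto the span of the visible vectors. Define $\cB_n^j(z)=E_j\cB_n(E_jz)$ and, for type 1, $f_n^j(z)=f_n(E_jz)$. These depend only on the visible vectors, and $\cB_n^j$ is continuous and $121$-weakly monotone.

Suppose that $n\notin O_j$ and that all hidden coordinates of $z$ are less than $\theta/2$ in absolute value. We claim that then
\begin{equation}\label{eq:trunc}
\cB_n^j(z)=\cB_n(z),\qquad\text{and for type 1 also}\qquad f_n^j(z)=f_n(z).
\end{equation}
Indeed, difference $j$ is the only one that mixes visible and hidden coordinates, and node $n$ does not use it. The later differences lie in $(-\theta,\theta)$ and do not affect the penalties. The summands of $\varphi$ with index at most $s$ involve only visible coordinates. The later summands are locally constant, since $\psi=-1$ and $H=0$ in them. For type 2, we have $\tilde\gamma_{s'}=0$ for $s'>s$, and $\tilde\gamma_s$ does not depend on $b_s$ because $3-b_s>1$. This proves \eqref{eq:trunc}.

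Number the rounds $t=0,\dots,T-1$, and regard the output as produced at time $T$. Let $\Lambda=N/3+1$ be the graph distance between $V_1$ and $V_2$. Define
\[
\tau_j(n)=(j-1)\Lambda+\dist(n,O_j),\qquad j(n,t)=\min\{j\ge1:\ t<\tau_j(n)\},
\]
where $\dist$ is now the graph distance. These levels have three properties.
\begin{itemize}
\item $j(n,t)\le mk$ for $t\le T$, because $T<(mk-1)\Lambda$.
\item $n\notin O_{j(n,t)}$. If $n\in O_1$ then $\tau_1(n)=0$, and if $n\in O_j$ with $j\ge2$ then $\tau_{j-1}(n)\ge\tau_j(n)$.
\item $j(n',t-1)\le j(n,t)$ if $n'$ is $n$ or a neighbor of $n$, because $\tau_j(n')\ge\tau_j(n)-1$.
\end{itemize}

Consider a simulated run in which the queries of node $n$ in round $t$ are answered using the truncation at level $j(n,t)$. By the third property and induction, everything that node $n$ holds at time $t$ is a function of the seed and of the vectors visible at level $j(n,t)$. Call a point a \emph{test point} of $(n,t)$ if it is a point at which $n$ queries its operator at time $t$, the answer to one of its resolvent queries at time $t$, or its output when $t=T$. There are at most $N(QT+1)$ test points, and all lie in $\cZ$.

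Given the seed and the visible vectors, each hidden vector $e$ is uniform on the unit sphere of a subspace of dimension at least $d-m(k+1)$. For a test point $z$, Markov's inequality gives
\[
\Pr\big(|\ip ez|\ge\theta/2\big)\le\frac{4R^2}{\theta^2(d-m(k+1))}.
\]
For large $d$, a union bound shows that with probability at least $9/10$ all hidden coordinates of all test points are less than $\theta/2$ in absolute value. On this event, \eqref{eq:trunc} shows that every simulated answer is the true answer. For a resolvent query, this is because the simulated answer satisfies the true inclusion, whose solution is unique. Hence the true run coincides with the simulated one. The vector $e_{m,k}$ is hidden at every level, so all outputs have $|b_m|<\theta/2<1$.
\end{proof}

\paragraph{Completing the proof.}
Take $m=\lfloor(R/28)^2\rfloor$. In cases (a) and (c), let $k$ be the largest even integer not exceeding $\zeta/18$, so that \eqref{eq:zeta} holds. In case (b), let $k$ be the largest even integer not exceeding $10^{-4}/\delta$. If $\kappa$ is small enough, then $m\ge1$, $k\ge2$ and $m=\Theta(\rho^2D^2/\eps^2)$. Also $k=\Theta(\zeta/\eps)$ in (a) and (c), and $k=\Theta(\eps/(\rho\delta))$ in (b). For the path, $\sqrt\chi=1/\sin(\pi/(2N))\le N$, so $(mk-1)N/3\ge mk\sqrt\chi/6$. After decreasing $\kappa$ if necessary, Lemma~\ref{lem:slow} applies to the stated $T$. By averaging, there is a fixed family $(e_{s,i})$ for which $b_m(\bar z)<1$ with probability at least $9/10$. We show that the algorithm fails on this event.

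(a) Let $w\in\cZ$. If $b_m(w)\le2$, then Lemma~\ref{lem:large}, applied to the constant stack $w$, gives $\dist(0,\bar\cA(w))\ge1/10$. Otherwise $\rho\|\bz-w\|\ge\rho\|\bar z-w\|>\rho$. So $\Gamma(\bz)\ge1/10>\eps$.

(b), (c) Suppose that $\|\Pi\bz\|\le\delta$. Then $\max_n\|z_n-\bar z\|\le\sqrt N\delta\le R/4$. In (b) we have $\delta\le10^{-4}/k$ by the choice of $k$. In (c) we have $\delta\le10^{-4}/121$ and $k\le\rho D/18<14R$, so $\delta\le10^{-4}\min\{1,R/k\}$. In both cases Lemma~\ref{lem:large} gives $\|\bar g\|>1/10>\eps$ for every $\bg\in\cA(\bz)$. \qed

\end{document}
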